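# A SHORT PROOF OF STRONG PERTURBATION DUALITY IN NONCONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Tran Quoc Chien showed that a nonconvex vector problem has no duality gap if its value function is upper ψ-regular at 0 and the strict order is given by the nonempty core of the positive cone. This note proves that theorem, and its converse, from the existence of least upper bounds on the extended real line.

## 1. INTRODUCTION

Lindberg's duality for nonconvex scalar problems (see [3] §8) was carried over to vector problems by Tran Quoc Chien [8]. The main result there is the strong duality theorem [8, Theorem 2.4]. Its proof embeds the problem in an abstract duality scheme, checks the availability, weak duality and Sup-Inf conditions, and then applies a general principle from [6, 7]. The proof below needs neither the scheme nor weak duality. It uses one lemma, proved here: every point is comparable with some supremal point of a given set.

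The facts about supremal sets that occur are known from the theory of Nieuwenhuis [2] and Tanino [4, 5]. The lemma is the covering part of Tanino's decomposition of the space, and identity (2.3.1) is also found in [5]. Dinh and Long [1, Propositions 2.1 and 2.3] collect these facts for closed cones in locally convex spaces, and note that an inclusion between two such sets is an equality. Moving along a core direction is a device used in [8] itself. The simplification lies in two observations. The lemma alone gives the whole duality theorem. And once a line is completed by ±∞, a single least upper bound proves the lemma for all sets, including empty and unbounded ones, without topology.

In what follows $V$ is a real linear space, $V_+\ne V$ is a convex cone, and $V_{++}=\operatorname{cor}V_+\neq\emptyset$. Thus $c\in V_{++}$ means that, for each $d\in V$, one has $c+\varepsilon d\in V_+$ for all small $\varepsilon\geq0$. Directly from this definition, $V_{++}$ is stable under positive scaling and under addition of elements of $V_+$. Writing $c+\varepsilon d=c/2+(c/2+\varepsilon d)$, we get

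$$c\in V_{++},\ d\in V\quad\Longrightarrow\quad c+\varepsilon d\in V_{++}\ \text{ for all small }\varepsilon>0. \tag{1.1}$$

We write $u<w$ for $w-u\in V_{++}$, and extend this strict partial order to $\bar V=V\cup\{\pm\infty\}$ by making $-\infty$ least and $+\infty$ greatest. Points $u,w$ are *comparable* if $u<w$, $u=w$ or $w<u$. For $A\subset\bar V$ put

$$A^<=\{v\in\bar V\mid v<a\text{ for some }a\in A\},$$

$$\operatorname{Sup}A=\{s\in\bar V\mid s\notin A^<,\text{ and }u\in A^<\text{ whenever }u<s\}.$$

The set $\operatorname{Inf}A$ is defined by reversing the order. By definition, two distinct points of $\operatorname{Sup}A$ are never comparable, and the same holds for $\operatorname{Inf}A$.

These are the standard weak supremum and infimum (see [1, Definition 2.1]). The paper [8] takes its terminology from [6, 7], whose wording has not been compared with ours. Remarks 2.4 and 2.5 relate the definition above to its use in [8].

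## 2. STRONG DUALITY FOR THE PERTURBED PROBLEM

Let $X,Q,Y$ be sets, with a distinguished element $0\in Q$, and let $f\colon X\to\bar V$. The primal problem is

$$\text{(P)}\qquad \text{Max-Sup}\ f(X).$$

Fix a perturbed objective $\phi\colon X\times Q\to\bar V$ and a basic function $\psi\colon Q\times Y\to V$ such that

$$\phi(x,0)=f(x)\quad\forall x\in X,\qquad \psi(0,y)=0\quad\forall y\in Y.$$

The value function is $h(q)=\operatorname{Sup}\phi(X,q)$. The pairs $(y,v)$ for which no point of $h(q)$ ever exceeds $\psi(q,y)+v$ form the set

$$M(h)=\{(y,v)\in Y\times V\mid \psi(q,y)+v\notin h(q)^<\ \ \forall q\in Q\}.$$

**2.1. Definition** ([8]). We call $h$ *upper ψ-regular at* $0$ when

$$\operatorname{Sup}h(0)\subset\operatorname{Inf}\{\psi(0,y)+v\mid (y,v)\in M(h)\}.$$

The dual objective is

$$\nu(y)=\{v\in V\mid \psi(q,y)+v\notin\phi(X,q)^<\ \ \forall q\in Q\}.$$

With $\mathscr D_0=\{y\in Y\mid\nu(y)\ne\emptyset\}$ and $\nu(\mathscr D_0)=\bigcup_y\nu(y)$, the $(\phi,\psi)$-dual of [8] is

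$$\text{(AD)}\qquad\text{Min-Inf}\ \nu(\mathscr D_0).$$

**2.2. Lemma.** For any $A\subset\bar V$, every $v\in\bar V$ is comparable with some $s\in\operatorname{Sup}A$.

Proof. Fix $e\in V_{++}$, and choose $p\in V$ so that $v$ lies on

$$L=(p+\mathbb Re)\cup\{\pm\infty\}.$$

Ordered by $<$, the set $L$ is a copy of the extended real line. Moreover,

$$\text{if }u<w\text{ and one of }u,w\text{ lies on }L,\text{ then }u<z<w\text{ for some }z\in L. \tag{2.2.1}$$

This is clear if both lie on $L$. Otherwise, by symmetry, let $w\in L$ and $u\in V$. Take $z=w-\varepsilon e$ if $w$ is finite, and $z=p+e/\varepsilon$ if $w=+\infty$. By (1.1), this choice works for small $\varepsilon>0$.

Let $s$ be the least upper bound in $L$ of $L\cap A^<$.

- If $s<a$ for some $a\in A$, then (2.2.1) gives a point of $L\cap A^<$ above $s$, which is impossible. So $s\notin A^<$.
- If $u<s$, then (2.2.1) gives $z\in L$ with $u<z<s$. By the choice of $s$, some point of $A^<$ exceeds $z$. So $u\in A^<$.

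Thus $s\in\operatorname{Sup}A$. It is comparable with $v$ because both lie on $L$. □

**2.3. Theorem** (strong duality). Let $V_{++}=\operatorname{cor}V_+\neq\emptyset$. Then

$$\operatorname{Sup}f(X)=\operatorname{Inf}\nu(\mathscr D_0)$$

if and only if $h$ is upper ψ-regular at $0$.

Proof. For every $A\subset\bar V$ we have

$$(\operatorname{Sup}A)^<=A^<. \tag{2.3.1}$$

The inclusion $\subset$ is part of the definition of Sup. Conversely, let $v\in A^<$, and take $s\in\operatorname{Sup}A$ comparable with $v$. Either of $s=v$ and $s<v$ would put $s$ in $A^<$, so $v<s$.

In particular $h(q)^<=\phi(X,q)^<$ for all $q$, so $(y,v)\in M(h)$ means the same as $v\in\nu(y)$. Since $\operatorname{Sup}A$ depends only on $A^<$, we also get $\operatorname{Sup}h(0)=\operatorname{Sup}f(X)$. As $\psi(0,y)=0$, regularity therefore says exactly that

$$\operatorname{Sup}f(X)\subset\operatorname{Inf}\nu(\mathscr D_0). \tag{2.3.2}$$

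It remains to see that (2.3.2) forces equality. By Lemma 2.2, any $v\in\operatorname{Inf}\nu(\mathscr D_0)$ is comparable with some $s\in\operatorname{Sup}f(X)$. By (2.3.2), both belong to $\operatorname{Inf}\nu(\mathscr D_0)$, where distinct points are incomparable. Hence $v=s\in\operatorname{Sup}f(X)$. □

The "if" part is Theorem 2.4 of [8]. No feasibility or boundedness of either problem has been assumed, and $V_+$ need not be closed or pointed. The next two remarks concern only the definition of Sup and are not used in the proof.

**2.4. Remark.** Let $A\subset V$. The point $s$ constructed in Lemma 2.2 is the only point of $\operatorname{Sup}A$ on $L$, since any other would be comparable with it. It is also the least upper bound of $L\cap(A-V_+)$, because

$$(A-V_+)-\varepsilon e\subset A-V_{++}\subset A-V_+\qquad\forall\varepsilon>0.$$

So the finite points of $\operatorname{Sup}A$ are exactly the upper endpoints of the half-lines that $A-V_+$ cuts out of lines with a core direction. This is how supremal points are obtained in the proof of [8, Theorem 2.4].

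**2.5. Remark.** Suprema must be taken in $\bar V$ for the theorem to hold. Let $X=V=\mathbb R$ with the usual order, $Q=\{0,1\}$, $Y=\{0\}$, $\psi=0$ and $\phi(x,q)=qx$. Then $\operatorname{Sup}f(X)=\{0\}$ and $\mathscr D_0=\emptyset$, so strong duality fails. If infinite supremal points were discarded, we would have $h(1)=\emptyset$ and $M(h)=Y\times[0,\infty)$, and $h$ would be regular at $0$. With our definition $h(1)=\{+\infty\}$ and $M(h)=\emptyset$, so $h$ is not regular, in agreement with Theorem 2.3.
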